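# Two-layer Coded Caching: Multiplicative Gap 3 with Additive Gap 2, and the Linear Rate Region for Many Users per Helper

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a caching network with $N$ files, $K_1\ge2$ helpers and $K_2\ge2$ users per helper, where $N\ge K_1K_2$. Zhang et al. showed that their decentralized hybrid scheme approximates the optimal rate region with multiplicative factor $1/48$ and additive term $4$. We improve these constants to $1/3$ and $2$, for all memory sizes and against arbitrary codes. We then let $K_2\to\infty$ with fixed memory fractions, assuming that the user fraction is neither $0$ nor $1$ and that the helper and user fractions do not sum to $1$. In this regime no additive term is needed, and the factor tends to $1/2$ for arbitrary codes and to $1$ for linear codes. The hybrid scheme thus attains the whole limiting tradeoff between the two layers among linear codes, including those with coded placement. The proofs use converse bounds that constrain the two rates jointly.

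## I. Introduction

Coded caching, introduced by Maddah-Ali and Niesen [2], [3], uses cached contents as side information, so that one transmission serves several requests. Karamchandani et al. [4] extended it to networks in which a server reaches its users through cache-aided helpers. Performance is then a pair of rates: $R_1$ from the server and $R_2$ from each helper. They approximated the optimal region $\mathcal R$ with multiplicative factor $1/60$ and additive term $16$. Zhang et al. [1] proposed a hybrid scheme, with region $\mathcal R^H$, and proved

$$\mathcal R^H\subset\mathcal R\subset\tfrac1{48}\mathcal R^H-4. \tag{1}$$

Both analyses bound each rate separately. However, a user's memory must be divided between contents that its helper holds and contents that its helper lacks, and the two layers favor different divisions. Separate bounds credit the whole memory to each layer. The bounds in this paper count it once.

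### A. Main contributions

Throughout, $K_1,K_2\ge2$ and $N\ge K_1K_2$, as in [1].

- For all memory sizes we prove $\mathcal R\subset\frac13\mathcal R^H-2$ (Theorem 1).
- We show that the hybrid scheme matches both rates of any linear code, and is within a factor of two of any code, if each user may store an extra fraction $O(K_2^{-1/12})$ of the library (Theorem 2(a)).
- At unchanged memories, we obtain factors tending to $1$ for linear codes and $1/2$ for arbitrary codes as $K_2\to\infty$, with no additive term. This requires the memory fractions to stay away from three exceptional lines (Theorem 2(b)).

### B. Related works

For one layer, Wang, Saeedi Bidokhti and Wigger [6] and Yu, Maddah-Ali and Avestimehr [5] strengthened the cut-set bound. The gap in [5] is $2.00884$, and [5, Remark 2] notes that the method also improves approximations for hierarchical networks.

For two layers, [7] studies transmission delay, [8] finds the optimal first-layer rate under uncoded placement at certain memory points, and [9] gives schemes with coded placement. Liu, Zhang and Xie studied the tension between the rates for one helper with two users; see the account in [9]. We know of no published two-layer constants for all parameters that are better than (1).

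We borrow several ideas. Lemma 3 adapts the sequential bounds of [5], [6]. The staggered demands in Lemma 4 follow the second converse of [5]. The interpolation in Lemma 5 is related to the Poisson argument for submodular functions in [10]. The chain of subspaces in Appendix D is of Harder–Narasimhan type [11].

## II. System Model

The library $W=(W_1,\dots,W_N)$ consists of independent uniform files of $F$ bits. Before the demands are known, each helper stores $M_1F$ bits and each user stores $M_2F$ bits, where $0\le M_1,M_2\le N$. The caches may be arbitrary functions of $W$.

Given a demand vector $d$, the server broadcasts a message $X_d$ of at most $R_1F$ bits to the helpers. Each helper broadcasts at most $R_2F$ bits, computed from $X_d$ and its cache, to its own users. Each user decodes its file from this message and its cache.

**Definition 1.** The optimal region $\mathcal R(M_1,M_2)$ is the closure of the set of pairs $(R_1,R_2)$ at which every demand can be served with error probability vanishing as $F\to\infty$. The region $\mathcal R^{\rm lin}(M_1,M_2)$ is the closure of the pairs achieved by zero-error codes whose caches and messages are linear over a finite field.

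This is the operational region of [4]. The proof of (1) in [1] works with a cut-set quadrant that contains it.

We write $x^+=\max\{x,0\}$ and

$$K=K_2,\qquad a=M_1/N,\qquad b=1-a,\qquad m=M_2/N.$$

For a given helper, $Z_0$ is its cache, $Y_d$ is its message, and $Z_1,\dots,Z_K$ are its users' caches. For a multiset $S$ of demands, $Y_S=(Y_d)_{d\in S}$. Entropies are measured in files. For $(R_1,R_2)\in\mathcal R$ we may assume

$$\begin{gathered}H(Z_0)\le M_1,\quad H(Z_k)\le M_2,\quad H(X_d)\le R_1,\quad H(Y_d)\le R_2,\\ H(Y_d|X_d,Z_0)=0,\qquad H(W_{d_k}|Y_d,Z_k)=0.\end{gathered}\tag{2}$$

Indeed, any random seed can be fixed, and there are finitely many files, caches and messages. Along a subsequence of codes, all their normalized joint entropies converge. The limit satisfies Shannon's inequalities and, by Fano's inequality, (2).

## III. Hybrid caching in two-layer networks

### A. Basic principle and results

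For $q\ge0$, let

$$\gamma(q,n)=\sum_{j=1}^n\big((1-q)^+\big)^j.$$

This is the decentralized rate [3] for $n$ users with memory fraction $q$. It is convex and nonincreasing in $q$.

The hybrid scheme serves a fraction $\alpha$ of each file using the helper caches and a fraction $\beta$ of each user cache. The remainder is coded directly for the users. By [1, Lemma 2], its rates are

$$\begin{aligned}
R_1^H(\alpha,\beta)&=\alpha K\Big(1-\frac{\beta m}{\alpha}\Big)^+\gamma\Big(\frac a\alpha,K_1\Big)+(1-\alpha)\gamma\Big(\frac{(1-\beta)m}{1-\alpha},K_1K\Big),\\
R_2^H(\alpha,\beta)&=\alpha\gamma\Big(\frac{\beta m}\alpha,K\Big)+(1-\alpha)\gamma\Big(\frac{(1-\beta)m}{1-\alpha},K\Big).
\end{aligned}$$

A term with prefactor zero is read as zero.

**Definition 2.** $\mathcal R^H(M_1,M_2)=\{(R_1^H(\alpha,\beta),R_2^H(\alpha,\beta)):\alpha,\beta\in[0,1]\}+\mathbb R_+^2$.

This set is closed. The scheme is linear, so $\mathcal R^H\subset\mathcal R^{\rm lin}\subset\mathcal R$.

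**Lemma 1.** If $q_1,q_2\ge0$ and $bq_1+aq_2\le m$, then

$$\big(b\gamma(q_1,K_1K),\ b\gamma(q_1,K)+a\gamma(q_2,K)\big)\in\mathcal R^H.$$

*Proof.* Take $\alpha=a$ and $\beta m=aq_2$, and use $\gamma(1,K_1)=0$. ∎

Here a user stores a fraction $q_1$ of what its helper lacks and a fraction $q_2$ of what its helper holds.

### B. Bounds on the single-layer rate

**Lemma 2.** We have $\gamma(q,n)\le\min\{n,(1/q-1)^+\}$, and

$$\gamma(q,n)\le2\sum_{j=1}^n(1-jq)^+, \tag{3}$$

$$\frac1q-1\le2\sum_{j=1}^n(1-jq)^+\quad\text{if }q\ge1/n, \tag{4}$$

$$\gamma(q,n)\le\frac5{4q+3/n}. \tag{5}$$

*Proof.* The first claim follows from the geometric series.

The right side of (3) and (4) is linear between consecutive points of $0,\frac1n,\dots,\frac12,1$. It equals $2n$ at $0$ and $1/q-1$ at the other points. Convexity of the left sides gives both bounds for $q\le1$, and they are trivial for $q>1$.

For (5), put $\tau=nq$. Comparison with an integral gives $\gamma(q,n)\le n(1-e^{-\tau})/\tau$, so it suffices to show $(3-\tau)e^\tau\le3+4\tau$. This is clear for $\tau\ge3$. For $\tau<3$, the power series of the left side is at most $3+2\tau+\tau^2/2\le3+4\tau$. ∎

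## IV. Performance limits

### A. Converse bounds

Fix $(R_1,R_2)\in\mathcal R$. If $a=0$, the helpers can forward $X_d$, so in that case we assume $R_2\le R_1$ without loss of generality. Define

$$(\rho_1,\rho_2)=\begin{cases}(R_2,R_2),&R_1\ge bR_2,\\[1mm] \big(R_1/b,\ (R_2-R_1)/a\big),&R_1<bR_2.\end{cases}$$

In the second case $a,b>0$. In both cases,

$$\rho_1\le R_2\le\rho_2,\qquad b\rho_1\le R_1,\qquad b\rho_1+a\rho_2=R_2. \tag{6}$$

By (2), $H(Y_S)\le\min\{|S|R_2,\ M_1+|S|R_1\}$. Therefore

$$\frac{H(W|Y_S)}N\ge\Gamma\Big(\frac{|S|}N\Big),\qquad \Gamma(\ell)=b(1-\ell\rho_1)^++a(1-\ell\rho_2)^+. \tag{7}$$

Both rates enter our joint bounds through this inequality. We need three lemmas, of which the first treats the layers separately.

**Lemma 3.**

$$R_1\ge\sum_{k=1}^{K_1K}\Big(1-\frac{R_1}N-\Big\lceil\frac kK\Big\rceil a-km\Big)^+,\qquad R_2\ge\sum_{k=1}^{K}\Big(1-\frac{R_2}N-km\Big)^+.$$

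**Lemma 4.** If $0<r_1\le r_2$, $r_1\ge\rho_1$ and $r_2\ge\rho_2$, then

$$\frac{r_1}{1+r_1}\Big(\frac b{r_1}+\frac a{r_2}\Big)\le2m+\frac1K+\frac1N.$$

**Lemma 5.** Suppose $s=\lfloor K^{1/6}\rfloor\ge2$, and put $t=s^2$ and $\Lambda=s^4$. There is a random multiset $S$ of demands with $\mathbb E|S|=\Lambda$ and the following property. Let $V$ be any collection of caches and messages or, for a linear code, any linear function of $W$. If $H(Y_d|V)\le R$ for all $d$, then

$$\frac1{t\Lambda}\sum_{k=1}^t\mathbb E\,I(Z_k;Y_S|V)\ \ge\ \frac1{tN}\sum_{k=1}^tH(W|V,Z_k)-\frac{4(1+R)}s.$$

The mutual information is computed for each fixed $S$ and then averaged. The law of $S$ does not depend on $V$.

Lemmas 3 and 4 are proved in Appendix A, and Lemma 5 in Appendix C.

### B. Gap to the optimal region

**Theorem 1.** For $K_1,K_2\ge2$, $N\ge K_1K_2$ and $0\le M_1,M_2\le N$,

$$\mathcal R^H(M_1,M_2)\subset\mathcal R(M_1,M_2)\subset\tfrac13\mathcal R^H(M_1,M_2)-2.$$

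**Theorem 2.** Under the same assumptions, let $\epsilon=17\lfloor K_2^{1/6}\rfloor^{-1/2}$.

(a) With $M_2'=\min\{M_2+\epsilon N,N\}$,

$$\mathcal R(M_1,M_2)\subset\tfrac12\mathcal R^H(M_1,M_2'),\qquad \mathcal R^{\rm lin}(M_1,M_2)\subset\mathcal R^H(M_1,M_2').$$

(b) Let $\Delta=\min\{M_2,\ N-M_2,\ |M_1+M_2-N|\}/N$. If $\Delta\ge2\epsilon$, then, with all regions taken at $(M_1,M_2)$,

$$\mathcal R^H\subset\mathcal R\subset\tfrac12e^{-4\epsilon/\Delta}\,\mathcal R^H,\qquad \mathcal R^H\subset\mathcal R^{\rm lin}\subset e^{-4\epsilon/\Delta}\,\mathcal R^H.$$

*Sketch of proof.* Given an achievable pair, we choose the memory division in Lemma 1 according to $(\rho_1,\rho_2)$. For Theorem 1, Lemma 3 suffices when these two numbers are comparable or $\rho_2$ is large, and Lemma 4 covers the remaining case. For Theorem 2, we apply Lemma 5 along an increasing chain of variables $V$. The chain consists of sampled messages for arbitrary codes, and of suitably chosen subspaces for linear codes. Appendices B and D give the full proofs.

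**Remark 1 (Comparison with [1]).** Theorem 1 says that $(3R_1+6,3R_2+6)\in\mathcal R^H$ for every achievable pair, whereas (1) gives $(48R_1+192,48R_2+192)$. Unlike [1], we let $(\alpha,\beta)$ depend on the pair being approximated. We use only $\beta=0$ or $\alpha=a$, where the rates of [1] and [4] coincide. Both theorems therefore hold for the scheme of [4] as well.

**Remark 2 (Small user memories).** Theorem 2 is asymptotic, since $\epsilon$ decays slowly. Lemma 4 gives a factor near two much earlier, at the price of an additive term. For $m,\delta>0$, let

$$c=\Big(1+\frac1\delta\Big)\Big(2+\frac3{2Km}\Big).$$

Taking $r_j=\rho_j+\delta$ in Lemma 4 and $q_j=1/(cr_j)$ in Lemma 1 gives $\mathcal R\subset\frac1c\mathcal R^H-\delta$.

## V. Conclusions

For $K_1,K_2\ge2$ and $N\ge K_1K_2$, the hybrid scheme is within multiplicative gap $3$ and additive gap $2$ of the optimal region. With many users per helper and memory fractions away from three exceptional lines, it is asymptotically optimal among linear codes and asymptotically within a factor of two of all codes. We do not claim that the factors $3$ and $2$ are best possible for arbitrary codes.

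## Appendix A. Proofs of Lemmas 3 and 4

### A. Proof of Lemma 3

List the users helper by helper. Let $G_k$ consist of the caches of the first $k$ users and of their helpers, so that $H(G_k)\le\lceil k/K\rceil M_1+kM_2$. Choose $d_1,d_2,\dots$ successively, with $d_k$ maximizing

$$\phi_k=H(W_{d_k}|G_k,W_{d_1},\dots,W_{d_{k-1}}).$$

Since $(X_d,G_k)$ determines the first $k$ requested files,

$$H(X_d|G_{k-1},W_{d_1},\dots,W_{d_{k-1}})\ge\phi_k+H(X_d|G_k,W_{d_1},\dots,W_{d_k}).$$

Summing gives $R_1\ge\sum_k\phi_k$. Moreover $\phi_k\ge0$, and by the choice of $d_k$,

$$N\phi_k\ge H(W|G_k,W_{d_1},\dots,W_{d_{k-1}})\ge H(W|G_k,X_d)\ge N-H(G_k)-R_1.$$

This proves the first bound. For the second, use the users of one helper, replace $X_d$ by $Y_d$, and omit the helper's cache from $G_k$. ∎

### B. Proof of Lemma 4

Set

$$g=\Big\lceil\frac{N(1+1/r_1)}K\Big\rceil,\qquad y=\frac Ng,\qquad \kappa=\lceil y\rceil,\qquad n=\Big\lfloor\frac y{r_1}\Big\rfloor.$$

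Then $\kappa+n-1\le y(1+1/r_1)\le K$. Split the library into groups $B_1,\dots,B_\kappa$ of at most $g$ files. Label $\kappa+n-1$ users of one helper by $k=1-n,\dots,\kappa-1$, and denote their caches by $\tilde Z_k$.

Consider $n$ rounds of $g$ demand vectors each. In round $i$, user $k$ requests all files of $B_{k+i}$, if that group exists. Let $T_i$ collect the helper's messages in rounds $1,\dots,i$, and put

$$e(i,j)=H(B_j|T_i,B_{<j}).$$

The chain rule gives $\sum_je(i,j)=H(W|T_i)$. User $k=j-i$ decodes $B_j$ from $T_i$, so

$$e(i,j)=I(\tilde Z_k;B_j|T_i,B_{<j})=H(\tilde Z_k|T_i,B_{<j})-H(\tilde Z_k|T_i,B_{\le j}).$$

Along the diagonal $j-i=k$ the conditioning only grows. The entries on that diagonal therefore sum to at most $H(\tilde Z_k)\le mN$. Summing over all diagonals and using (7),

$$\sum_{i=1}^n\Gamma(i/y)\le y(1+1/r_1)m.$$

This also holds trivially if $n=0$.

Replacing $\rho_j$ by $r_j$ in $\Gamma$ does not increase the left side. After this replacement all terms with $i>n$ vanish, so we may extend the sum and apply (4):

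$$\frac b2\Big(\frac y{r_1}-1\Big)+\frac a2\Big(\frac y{r_2}-1\Big)\le y\Big(1+\frac1{r_1}\Big)m.$$

Divide by $y(1+1/r_1)/2$. The lemma follows because the definition of $g$ gives $\frac1{y(1+1/r_1)}\le\frac1K+\frac1N$. ∎

## Appendix B. Gap for all parameters

We prove Theorem 1 by showing that $(3R_1+6,3R_2+6)\in\mathcal R^H$.

### A. Regime I: $3R_2+6\ge K$

Since $R_2^H\le K$ always holds, it suffices to find $\alpha$ with $R_1^H(\alpha,0)\le3R_1$. Let $\theta=1-R_1/N$. If $\theta\le0$, then $R_1\ge K_1K$ and any $\alpha$ works.

Otherwise, for $0\le k\le K_1K$, put $A_k=\lceil k/K\rceil a$ and $A_k'=\theta-km$. The first sequence is nondecreasing and the second is nonincreasing. Hence $\min\{A_j,A_j'\}\le\max\{A_k,A_k'\}$ for all $j,k$. The number

$$\alpha=\max_j\min\{A_j,A_j'\}$$

thus lies between $A_k$ and $A_k'$ for every $k$, and in particular $0\le\alpha\le\theta$. Lemma 3 and (3) give

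$$\begin{aligned}
2R_1&\ge2K\sum_{i=1}^{K_1}(\alpha-ia)^++2\sum_{k=1}^{K_1K}(\theta-\alpha-km)^+\\
&\ge\alpha K\gamma\Big(\frac a\alpha,K_1\Big)+(\theta-\alpha)\gamma\Big(\frac m{\theta-\alpha},K_1K\Big).
\end{aligned}$$

By convexity,

$$(1-\alpha)\gamma\Big(\frac m{1-\alpha},K_1K\Big)\le(\theta-\alpha)\gamma\Big(\frac m{\theta-\alpha},K_1K\Big)+(1-\theta)K_1K.$$

The last term is at most $R_1$, so $R_1^H(\alpha,0)\le3R_1$.

### B. Regime II: $3R_2+6<K$

We first simplify Lemma 3. Suppose that $0\le\rho\le R_2$ and $\rho\ge\sum_{k=1}^K(\theta-kq)^+$, where $\theta=1-\rho/N$. As $N\ge2K$, we have $\theta\ge5/6$. If $q<\theta/K$, the sum is at least $\theta(K-1)/2>\rho$, which is impossible. Thus (4) applies and gives $2\rho\ge\theta(\theta/q-1)$, whence $1/q\le\frac65+\frac{72}{25}\rho$.

Apply this to the second bound of Lemma 3, and to the first $K$ terms of the first bound divided by $b$. We obtain

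$$\frac1m\le\frac65+\frac{72}{25}R_2,\qquad\text{and}\qquad \frac bm\le\frac65+\frac{72}{25}\rho_1\ \text{ if }R_1<bR_2. \tag{8}$$

Put $u_j=\rho_j+2$, so that $bu_1+au_2=R_2+2$. We apply Lemma 1 in four cases, each of which excludes the earlier ones.

**A) $R_1\ge bR_2$ or $a\rho_1\le8/5$.** Take $q_1=q_2=m$. By (8), the second rate is at most $1/m\le3R_2+6/5$. The first rate is at most $b/m$. If $R_1\ge bR_2$, this is at most $3R_1+6/5$. Otherwise it is at most

$$\tfrac65+3\rho_1=\tfrac65+3R_1+3a\rho_1\le3R_1+6.$$

**B) $u_2\le\frac32u_1$.** Take $q_j=1/(3u_j)$. Since

$$\Big(\frac b{u_1}+\frac a{u_2}\Big)(bu_1+au_2)=1+ab\,\frac{(u_2-u_1)^2}{u_1u_2}\le\frac{25}{24},$$

(8) gives $bq_1+aq_2\le\frac{25}{72(R_2+2)}\le m$. The rates are at most $3bu_1\le3R_1+6$ and $3bu_1+3au_2=3R_2+6$.

**C) $3u_2\ge K$.** Take $q_1=1/(3u_1)$ and $q_2=0$. By (8), $bq_1\le m$. Since $\gamma(0,K)=K\le3u_2$, the rates obey the same bounds as in B).

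**D) All other pairs.** Now $R_1=b\rho_1$, $a\rho_1>8/5$ and $u_1<\frac23u_2<\frac29K$. Set

$$u=\min\big\{\max\{u_1,6\},\tfrac23u_2\big\},\qquad q_1=\frac1{3u},\qquad q_2=\frac{m-bq_1}a.$$

Then $u_1\le u<2K/9$, and $q_2\ge0$ by (8). Since $u_2>3$, we also have $\rho_1<u-1\le\rho_2$. Lemma 4 with $r_1=u-1$ and $r_2=\rho_2$ yields

$$\frac bu+\frac{a(u-1)}{u\rho_2}\le2m+\frac3{2K}.$$

Substituting $m=bq_1+aq_2$ and using $\frac1{3u}\ge\frac3{2K}$, we get

$$2q_2+\frac3{2K}\ge\frac{u-1}{u\rho_2}.$$

Hence, by (5),

$$\gamma(q_2,K)\le\frac52\rho_2\Big(1+\frac1{u-1}\Big)\le3\rho_2+\frac{15}4.$$

The last step holds because either $u\ge6$, or $u-1=\frac23\rho_2+\frac13$.

Each rate in Lemma 1 therefore exceeds the corresponding $3R_j$ by at most

$$b(3u-1-3\rho_1)+\tfrac{15}4a.$$

If $u=u_1$, this is at most $5$. Otherwise $u\le6$. Using $\rho_1>8/(5a)$, the excess is then at most

$$17b-\frac{4.8\,b}a+3.75a=21.8-13.25a-\frac{4.8}a\le21.8-2\sqrt{63.6}<6.$$

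This proves Theorem 1. ∎

## Appendix C. Proof of Lemma 5

Fix the demands of all users except users $1,\dots,t$ of the chosen helper. Note that $t/\Lambda=1/t$ and $\Lambda/N\le1/t$.

### A. Random demands

For $C\subset\{1,\dots,t\}$, define independent measures $\pi_1,\dots,\pi_t$ on $\{1,\dots,N\}$ as follows.

- For $k\notin C$, $\pi_k$ is the uniform probability measure.
- For $k\in C$, draw a Poisson$(t)$ number of independent uniform file indices, and give each draw mass $1/t$.

Let $\mu_C=\Lambda\,\pi_1\otimes\dots\otimes\pi_t$. Given $\mu_C$, let $S_C$ contain each demand $d$ an independent Poisson$(\mu_C(d))$ number of times. The total mass $L$ of $\mu_C$ satisfies

$$\mathbb EL=\Lambda,\qquad \mathbb EL^2=\Lambda^2(1+1/t)^{|C|}\le3\Lambda^2.$$

Write

$$J(C)=\mathbb EH(Y_{S_C}|V),\qquad I_k(C)=\mathbb EI(Z_k;Y_{S_C}|V),\qquad \eta_k=\frac{H(W|V,Z_k)}N.$$

### B. Adding one user to $C$

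Fix $k\notin C$ and condition on $\mu_C$. Suppose first that $L>0$. A *single* is one demand drawn from $\mu_C/L$. A *cluster* is formed by drawing a uniform file index $n$ and a Poisson$(L/t)$ number of singles, and overwriting the $k$th coordinate of each of them by $n$.

For $0\le\theta\le1$, let $S_\theta$ be the union of Poisson$((1-\theta)L)$ singles and Poisson$(\theta t)$ clusters, all independent. Its expected size is $L$. At $\theta=0$ and $\theta=1$ it has the conditional laws of $S_C$ and $S_{C\cup\{k\}}$, respectively.

Put $\varphi(\theta)=\mathbb EH(Y_{S_\theta}|V,Z_k)$ and $U=(Y_{S_\theta},V,Z_k)$. For bounded $f$ and a Poisson variable $P$ of mean $\lambda$, we have $\frac{d}{d\lambda}\mathbb Ef(P)=\mathbb E[f(P+1)-f(P)]$. Hence

$$\varphi'(\theta)=t\,\mathbb EH(Y_Q|U)-L\,\mathbb EH(Y_d|U),$$

where $Q$ is a new cluster and $d$ is a new single.

Given $U$, every message of a cluster with index $n$ determines $W_n$. Thus

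$$H(Y_Q|U)\le H(W_n|U)+\sum_{d\in Q}\big[H(Y_d|U)-H(W_n|U)\big].$$

Each member of $Q$ is distributed as a single, so the terms $H(Y_d|U)$ cancel in $\varphi'$. This leaves $\varphi'(\theta)\le(t-L)\,\mathbb EH(W_n|U)$. Since $n$ is uniform and independent of $S_\theta$,

$$1\ge\mathbb EH(W_n|U)\ge\frac{\mathbb EH(W|U)}N\ge\eta_k-\frac{LR}N.$$

It follows that

$$\varphi(0)-\varphi(1)\ge L\eta_k-t-L^2R/N,$$

which is also true when $L=0$.

Now average over $\mu_C$. The mean of $\varphi(0)$ is at most $J(C)$, and the mean of $\varphi(1)$ equals $J(C\cup\{k\})-I_k(C\cup\{k\})$. Therefore

$$I_k(C\cup\{k\})\ge\Lambda\Big(\eta_k-\frac{1+3R}t\Big)-J(C)+J(C\cup\{k\}). \tag{9}$$

### C. Averaging over users

Order the $t$ users uniformly at random, and let $C_j$ be the set of the first $j$. Take $S=S_{C_j}$, with $j$ uniform on $\{t-s+1,\dots,t\}$.

Average (9) over the steps from $C_{j-1}$ to $C_j$. The $J$ terms telescope and cost at most $\Lambda R/s$, because $0\le J\le\Lambda R$. Given $C_j$, the user added last is uniform on a set of more than $t-s$ users. With $\bar\eta=\frac1t\sum_k\eta_k$, we obtain

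$$\frac1{(t-s)\Lambda}\sum_{k=1}^t\mathbb EI(Z_k;Y_S|V)\ge\bar\eta-\frac{1+3R}t-\frac Rs.$$

Multiplying by $1-1/s$ and using $\bar\eta\le1$ proves the lemma. ∎

## Appendix D. Gap for many users per helper

We may assume $s\ge2$, since Theorem 2 is trivial when $\epsilon\ge1$. Let $\epsilon_j=4(1+R_j)/s$. Put $c=2$ for arbitrary codes and $c=1$ for linear codes. We first prove

$$\frac b{1+c\rho_1}+\frac a{1+c\rho_2}\le m+2\epsilon_2, \tag{10}$$

$$\frac b{1+c\rho_1}\le m+2\epsilon_1\quad\text{if }R_1<bR_2. \tag{11}$$

### A. Arbitrary codes

Let $S^1,S^2,\dots$ be independent copies of $S$, let $V_i=(Y_{S^1},\dots,Y_{S^i})$, and put $h=\Lambda/N$. Define

$$z_i=\frac1{tN}\sum_{k=1}^t\mathbb EH(Z_k|V_i).$$

By (7) and the convexity of $\Gamma$, we have $\mathbb EH(W|V_i)/N\ge\Gamma(hi)$. Also $H(W|V_i,Z_k)=H(W|V_i)-H(Z_k|V_i)$. Lemma 5 with $R=R_2$ thus gives

$$z_i-z_{i+1}\ge h\big(\Gamma(hi)-z_i-\epsilon_2\big).$$

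Iterating, and using $0\le z_i\le m$,

$$m+\epsilon_2\ge\sum_{i\ge0}\frac h{(1+h)^{i+1}}\,\Gamma(hi).$$

These weights are the law of a Poisson variable with random mean $T/h$, where $T$ is exponential with mean one. By Jensen's inequality, the sum is at least $\mathbb E\Gamma(T)$. For $\rho>0$,

$$\mathbb E(1-\rho T)^+=1-\rho(1-e^{-1/\rho})\ge\frac1{1+2\rho},$$

because $e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$. The bound also holds at $\rho=0$. This proves (10).

For (11), include $Z_0$ in every $V_i$. Then Lemma 5 applies with $R=R_1$, and the same argument runs with $(b-\ell R_1)^+=b(1-\ell\rho_1)^+$ in place of $\Gamma(\ell)$.

### B. Linear codes

As $\mathcal R^H$ is closed, it suffices to treat the rate pair of an actual linear code. Identify each variable with the subspace of linear forms on $W$ that it reveals. Entropy is then dimension, measured in files. For a subspace $V$, define

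$$x(V)=\frac{H(W|V)}N,\qquad y(V)=\frac{\mathbb EH(Y_S|V)}\Lambda,\qquad z(V)=\frac1{tN}\sum_{k=1}^tH(Z_k|V).$$

Let $q_j=1/(1+\rho_j)$, so that $q_1\ge q_2$, and let $q=(q_1+q_2)/2$. Choose a subspace $V^*$ minimizing

$$\Phi(V)=q\big(x(V)+y(V)\big)-x(V).$$

Since $x(Z_0)\ge b$, $y(Z_0)\le R_1$ and $q\le1$,

$$\Phi(V^*)\le\Phi(Z_0)\le q(b+R_1)-b. \tag{12}$$

**1) A chain of subspaces.** Start from $V_0=0$. Choose $V_i\supsetneq V_{i-1}$ to maximize the slope

$$p_i=\frac{z(V_{i-1})-z(V_i)}{x(V_{i-1})-x(V_i)}\ge0.$$

Restrict the choice to subspaces of $V^*$ until $V_r=V^*$. Then continue without restriction until the whole space is reached. By maximality, $p_i$ is nonincreasing on $i\le r$ and also on $i>r$.

Let $x_i,y_i\ge0$ be the decreases of $x$ and $y$ at step $i$. The decrease of $z$ is $p_ix_i$.

**2) Two families of inequalities.** For a subspace $U$, put $U_i=(U+V_{i-1})\cap V_i$. We claim that

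$$I(Z_k;U|V_{i-1})\le I(Z_k;U_i|V_{i-1})+I(Z_k;U|V_i).$$

To see this, work modulo $V_{i-1}$ and project $Z_k\cap U$ to the quotient by $V_i$. The kernel is $Z_k\cap U_i$, and the image lies in the intersection of the images of $Z_k$ and $U$.

Since $V_{i-1}\subset U_i\subset V_i$, maximality of $p_i$ gives

$$\frac1t\sum_kI(Z_k;U_i|V_{i-1})\le p_iH(U_i|V_{i-1})=p_i\big[H(U|V_{i-1})-H(U|V_i)\big].$$

Take $U=Y_S$, sum over $i>l$, and apply Lemma 5 with $V=V_l$ and $R=R_2$. This yields

$$\sum_{i>l}p_iy_i\ge x(V_l)-z(V_l)-\epsilon_2.$$

With $D_i=p_i(x_i+y_i)-x_i$, it reads

$$\sum_{i>l}D_i\ge-\epsilon_2\quad\text{for every }l. \tag{13}$$

Next let $D_i'=q(x_i+y_i)-x_i=\Phi(V_{i-1})-\Phi(V_i)$. Minimality of $V^*$ gives

$$\sum_{l<i\le r}D_i'\ge0\quad(l\le r),\qquad\sum_{r<i\le l}D_i'\le0\quad(l\ge r). \tag{14}$$

**3) Combining them.** Let $\hat q_i=q_2$ for $i\le r$ and $\hat q_i=q_1$ for $i>r$, and put $\omega_i=2\hat q_i-p_i$. Define

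$$(g_i,f_i)=\begin{cases}\big(\min\{\omega_i^+,q\},\ (\omega_i-q)^+\big),&i\le r,\\[1mm] \big(\max\{\omega_i,q\},\ -(q-\omega_i)^+\big),&i>r.\end{cases}$$

The whole sequence $g_i$ is nondecreasing and lies in $[0,2]$. Summation by parts in (13) gives $\sum_ig_iD_i\ge-2\epsilon_2$.

On $i\le r$, the sequence $f_i$ is nonnegative and nondecreasing. On $i>r$, the sequence $-f_i$ is nonnegative and nonincreasing. Hence (14) gives $\sum_if_iD_i'\ge0$.

Each pair $(g_i,f_i)$ equals either $(\omega_i^+,0)$ or $(q,\omega_i-q)$. Since $v(2\hat q_i-v)\le\hat q_i^2$ for every real $v$, in both cases

$$g_i+f_i\ge\omega_i,\qquad g_ip_i+f_iq\le\hat q_i^2.$$

Consequently,

$$\begin{aligned}
-2\epsilon_2&\le\sum_i(g_iD_i+f_iD_i')\le\sum_i\big[p_ix_i+\hat q_i^2(x_i+y_i)-2\hat q_ix_i\big]\\
&=z(0)+q_2^2\big(1+y(0)\big)-2q_2+2(q_1-q_2)\Phi(V^*).
\end{aligned}$$

Here $z(0)\le m$ and $1+y(0)\le1+R_2=b/q_1+a/q_2$. Either $q_1=q_2$, or $b+R_1=b/q_1$ in (12). In both cases the last line is at most

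$$m+q_2^2\Big(\frac b{q_1}+\frac a{q_2}\Big)-2q_2+(q_1^2-q_2^2)\frac b{q_1}-2(q_1-q_2)b=m-bq_1-aq_2.$$

This proves (10).

For (11), start the chain at $V_0=Z_0$ and impose no restriction. Then (13) holds with $\epsilon_1$ in place of $\epsilon_2$. The weights $g_i=(2q_1-p_i)^+$ give

$$-2\epsilon_1\le z(Z_0)+q_1^2\big(x(Z_0)+y(Z_0)\big)-2q_1x(Z_0)\le m+q_1^2(b+R_1)-2q_1b=m-bq_1.$$

### C. Proof of Theorem 2

Define

$$\psi(v)=\frac b{1+ce^v\rho_1}+\frac a{1+ce^v\rho_2}.$$

By Lemmas 1 and 2 and by (6), the hybrid scheme achieves $ce^v(R_1,R_2)$ whenever the user memory fraction is at least $\psi(v)$.

**Part (a).** Since $\psi(0)\le1$, it suffices to show $\psi(0)\le m+17/\sqrt s=m+\epsilon$.

- If $R_2\le\sqrt s$, then (10) gives $\psi(0)\le m+16/\sqrt s$.
- If $\rho_1>\sqrt s$, then $\psi(0)\le1/\sqrt s$.
- Otherwise $\rho_1\le\sqrt s<R_2\le\rho_2$, so $R_1=b\rho_1\le\sqrt s$. By (11), the first term of $\psi(0)$ is at most $m+16/\sqrt s$. The second is at most $1/\sqrt s$.

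**Part (b).** Write $w_j=1/(1+ce^v\rho_j)$. Since $w_1\ge w_2$, rounding both to the nearest integer turns $\psi(v)=bw_1+aw_2$ into one of $0$, $b$, $1$. Hence

$$-\psi'(v)=bw_1(1-w_1)+aw_2(1-w_2)\ge\tfrac12\operatorname{dist}\big(\psi(v),\{0,b,1\}\big).$$

The distance from $m$ to $\{0,b,1\}$ is $\Delta\ge2\epsilon$. Thus $\psi'(v)\le-\Delta/4$ as long as $m\le\psi(v)\le m+\epsilon$. Since $\psi$ is nonincreasing and $\psi(0)\le m+\epsilon$, it follows that $\psi(4\epsilon/\Delta)\le m$. Therefore $ce^{4\epsilon/\Delta}(R_1,R_2)\in\mathcal R^H(M_1,M_2)$. ∎

## References

[1] L. Zhang, Z. Wang, M. Xiao, G. Wu, Y.-C. Liang and S. Li, "Decentralized caching schemes and performance limits in two-layer networks," arXiv:1606.09076.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[3] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, 2015.

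[4] N. Karamchandani, U. Niesen, M. A. Maddah-Ali and S. Diggavi, "Hierarchical coded caching," *IEEE Trans. Inf. Theory*, 2016; arXiv:1403.7007.

[5] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, 2019; arXiv:1702.04563.

[6] C.-Y. Wang, S. Saeedi Bidokhti and M. Wigger, "Improved converses and gap results for coded caching," arXiv:1702.04834.

[7] K. Wang, Y. Wu, S. Cao and J. Chen, "Reduce transmission delay for cache-aided two-layer network," arXiv:1901.03128.

[8] Y. Kong, Y. Wu and M. Cheng, "Centralized hierarchical coded caching scheme over two-layer networks," arXiv:2205.00233.

[9] R. Pandey, C. Rajput and B. S. Rajan, "Coded caching for hierarchical two-layer networks with coded placement," arXiv:2312.15024.

[10] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, "Maximizing a submodular set function subject to a matroid constraint," in *Proc. IPCO*, 2007.

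[11] G. Harder and M. S. Narasimhan, "On the cohomology groups of moduli spaces of vector bundles on curves," *Math. Ann.*, 1975.
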